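# A SHORT CONVERGENCE PROOF FOR FEDERATED LEARNING IN STREAMING SUBSPACE

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of the main theorem of *Federated Learning in Streaming Subspace* (Anonymous, Theorem C.3.1), called the FLSS paper below. The proof has two steps. In mean square, the projected server model is no farther from the optimum than the model of a random client. Each client can then be analyzed by convexity alone. The resulting bound is stronger than the original and needs neither smoothness nor an upper limit on the learning rate. The note has three parts:

- Section A: Earlier analyses and the ideas taken from them.
- Section B: The setting, statements and proofs. The whole proof of the theorem is in B.6 and B.7.
- Section C: Comparison with the original proof, and sharpness of the error term.

## A RELATED WORK

### A.1 CONVERGENCE OF LOCAL TRAINING

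**Smooth Losses.** Li et al. (2020) analyze FedAvg (McMahan et al., 2017) for smooth, strongly convex losses with bounded gradient second moments. They use an auxiliary averaged sequence, a sampling variance bound and a heterogeneity constant $\Gamma$. Amiri et al. (2021) obtain a bound of this kind with device scheduling and sparsification. Karimireddy et al. (2020) replace the gradient bound by a weaker dissimilarity condition and use smoothness to control client drift.

**Nonsmooth Losses.** Nedić & Bertsekas (2001, Lemma 2.1) show that a cycle of incremental subgradient steps satisfies the same inequality as one long step. Ram et al. (2009) allow stochastic errors in such cycles. Our client calculation, Eqs. (9) and (10), is the Nedić–Bertsekas argument carried out in mean square.

The closest federated analysis we know is that of Rahimi & Kalogerias (2025; 2026). Like ours, it combines Jensen's inequality at the server with a one-step inequality at the clients. It also uses a divergence lemma and a Lipschitz constant on a compact constraint set, and it does not treat subspace compression of the updates.

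### A.2 TRAINING IN A STREAMING SUBSPACE

FLSS projects client updates onto a subspace extracted from earlier global updates. Its original analysis introduces an auxiliary full-participation model and splits the squared error into three terms. Three lemmas and a proposition on the projection error then bound these terms. The same theorem appears in Zhang et al. (2026, Theorem 1), where it is derived from the same decomposition.

Our contribution is to observe that, under the FLSS subspace assumption, projection can only decrease the mean squared error. The classical subgradient argument therefore applies, and it proves the whole theorem with better constants. No cited result is needed in the proofs below.

## B CONVERGENCE OF FLSS

### B.1 NOTATION

There are $N$ clients with differentiable losses $F_k:\mathbb R^D\to\mathbb R$, whose minimum values are $F_k^*$. Let $\mathbf w^*$ minimize $F=\frac1N\sum_kF_k$, and write $F^*=F(\mathbf w^*)$.

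In round $t$, client $k$ starts from $\mathbf w_{t,0}^k=\mathbf w_t$ and takes $\tau\ge1$ steps with a deterministic learning rate $\eta_t>0$:

$$\mathbf w_{t,i+1}^k=\mathbf w_{t,i}^k-\eta_t\nabla F_k(\mathbf w_{t,i}^k,\xi_{t,i}^k),\qquad 0\le i<\tau .$$

Given the past, each stochastic gradient has mean $\nabla F_k(\mathbf w_{t,i}^k)$. As in the FLSS paper, these local runs are defined for all $N$ clients.

The server draws a uniform $M$-element set $\mathcal M_t$ of clients, independently of the history and of the local runs. Let $\Pi_t=\mathbf P_t\mathbf P_t^{\mathsf T}$ be the orthogonal projector onto the current subspace. The global update and the new model are

$$\mathbf g_t=\frac1M\sum_{k\in\mathcal M_t}(\mathbf w_{t,\tau}^k-\mathbf w_t),\qquad \mathbf w_{t+1}=\mathbf w_t+\Pi_t\mathbf g_t. \tag{1}$$

An uncompressed round has $\Pi_t=\mathbf I$. We write

$$\mathbf e_t=\mathbf g_t-\Pi_t\mathbf g_t,\qquad \Delta_t=\mathbb E\|\mathbf w_t-\mathbf w^*\|^2,$$

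and take $\Delta_0<\infty$. The symbol $\mathbb E_s$ denotes expectation given the history at the start of round $s$, which includes $\mathbf w_s$ and $\Pi_s$.

The hypotheses are Assumptions 3.4.1 to 3.4.4 of the FLSS paper. Their wording can be found in Zhang et al. (2026, Section 3.4). We make the conditioning in the last one explicit and discuss it in Section B.5.

**Assumption 1.** Every $F_k$ is $L$-smooth: $F_k(\mathbf v)\le F_k(\mathbf w)+\langle\nabla F_k(\mathbf w),\mathbf v-\mathbf w\rangle+\frac L2\|\mathbf v-\mathbf w\|^2$ for all $\mathbf v,\mathbf w$.

**Assumption 2.** Every $F_k$ is $\mu$-strongly convex, with $\mu\ge0$: $F_k(\mathbf v)\ge F_k(\mathbf w)+\langle\nabla F_k(\mathbf w),\mathbf v-\mathbf w\rangle+\frac\mu2\|\mathbf v-\mathbf w\|^2$ for all $\mathbf v,\mathbf w$.

**Assumption 3.** Along the iterates, $\mathbb E\|\nabla F_k(\mathbf w_{t,i}^k,\xi_{t,i}^k)\|^2\le G^2$ for all $k,t,i$.

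**Assumption 4.** The expected global update lies in the subspace. That is, for each $t$ there is a round $s\le t$ with $\Pi_s=\dots=\Pi_t$ and $\mathbb E_s[\Pi_t\mathbf g_t]=\mathbb E_s[\mathbf g_t]$.

The original bound contains two more quantities. One is $\Gamma=F^*-\frac1N\sum_kF_k^*$. The other is $\rho_R\in[0,1]$, the share of the squared singular values discarded when the rank-$R$ subspace is extracted. The proof uses only that both are nonnegative.

### B.2 KEY LEMMA

**Lemma B.2.1** *Under Assumptions 3 and 4,*

$$\Delta_{t+1}\le\frac1N\sum_{k=1}^N\mathbb E\|\mathbf w_{t,\tau}^k-\mathbf w^*\|^2. \tag{2}$$

*Proof.* See Section B.6.

### B.3 THEOREM

**Theorem B.3.1** *Under Assumptions 2 to 4, for every $\eta_t>0$,*

$$\Delta_{t+1}\le(1-\mu\eta_t\tau)\Delta_t+\eta_t^2\tau^2G^2. \tag{3}$$

*In particular, Theorem C.3.1 of the FLSS paper holds: under Assumptions 1 to 4 and for $0<\eta_t\le\min\{\frac1{\mu B},\frac1{L(\tau+1)}\}$,*

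$$\Delta_{t+1}\le(1-\mu\eta_tB)\Delta_t+\eta_t^2C, \tag{4}$$

*where*

$$B=\tau-\frac{\tau}{L(\tau+1)},\qquad C=(2+\mu)G^2\frac{2\tau^3+3\tau^2+\tau}{6}+(2L\tau^2+4L\tau)\Gamma+\frac{2(1+\rho_R)\tau^2G^2}{M}.$$

*Proof.* See Section B.7.

### B.4 COROLLARIES

In both corollaries, Assumptions 1 to 4 hold and $(b,c)$ is either $(B,C)$ or $(\tau,\tau^2G^2)$. The first choice recovers Corollaries C.4.1 and C.4.2 of the FLSS paper. The second gives their counterparts with the new constants.

**Corollary B.4.1** *For a constant learning rate $\eta>0$ with $\mu\eta b\le1$,*

$$\mathbb E[F(\mathbf w_T)]-F^*\le\frac L2(1-\mu\eta b)^T\Delta_0+\frac L2\,\eta^2c\sum_{t=1}^T(1-\mu\eta b)^{T-t}. \tag{5}$$

*Proof.* See Section B.8.1.

**Corollary B.4.2** *Let $\mu,b>0$, $\kappa=L/\mu$, $\gamma\ge1$ and $\eta_t=\frac{2}{\mu b(\gamma+t)}$. For $T\ge1$,*

$$\mathbb E[F(\mathbf w_T)]-F^*\le\frac{\kappa}{\gamma+T}\left(\frac{2c}{\mu b^2}+\frac{\mu(\gamma+1)}2\Delta_1\right). \tag{6}$$

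*Proof.* See Section B.8.2.

### B.5 DISCUSSION ON ASSUMPTION 4

The FLSS paper analyzes a given subspace $\mathbf P$ and assumes $\mathbb E[\mathbf P\mathbf P^{\mathsf T}\mathbf g_t]=\mathbb E[\mathbf g_t]$. If the expectation is over the whole run from a given initial model, this is Assumption 4 with $s=0$. If it is over the current round, it is the case $s=t$, which also lets the subspace change in every round. Both readings are covered.

We use the assumption only to obtain $\mathbb E\langle\mathbf w_{t+1}-\mathbf w^*,\mathbf e_t\rangle=0$. Since $\mathbf w_{t+1}-\mathbf w_t\perp\mathbf e_t$, this is equivalent to $\mathbb E\langle\mathbf w_t-\mathbf w^*,\mathbf e_t\rangle=0$. After averaging over $\mathcal M_t$, that is exactly Eq. (17) of the FLSS paper. So we require no more of the subspace than the original proof does.

The expectation in the assumption cannot also average over a random initial model, because Eq. (4) would then be false. Take $N=M=\tau=1$ and $F(\mathbf w)=\frac12\|\mathbf w\|^2$ on $\mathbb R^2$, with exact gradients. Project onto the first axis, and let $\mathbf w_0=(0,\pm1)$ with a fair sign. The model never moves, so $\Delta_t=1$ and $\mathbb E[\mathbf g_t]=\mathbb E[\Pi_t\mathbf g_t]=\mathbf 0$. Here $L=\mu=G=1$, $B=\frac12$ and $C\le7$, so Eq. (4) fails for $\eta_t<\frac1{14}$.

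### B.6 PROOF OF LEMMA B.2.1

Take $s$ from Assumption 4. By Eq. (1), $\mathbf w_{t+1}-\mathbf w_s$ lies in the range of $\Pi_t$, so it is orthogonal to $\mathbf e_t$. Hence

$$\mathbb E\langle\mathbf w_{t+1}-\mathbf w^*,\mathbf e_t\rangle=\mathbb E\langle\mathbf w_s-\mathbf w^*,\mathbb E_s[\mathbf e_t]\rangle=0. \tag{7}$$

The vector $\mathbf w_{t+1}+\mathbf e_t$ is the mean of the selected local models. Therefore

$$\Delta_{t+1}+\mathbb E\|\mathbf e_t\|^2=\mathbb E\Big\|\frac1M\sum_{k\in\mathcal M_t}(\mathbf w_{t,\tau}^k-\mathbf w^*)\Big\|^2\le\frac1N\sum_{k=1}^N\mathbb E\|\mathbf w_{t,\tau}^k-\mathbf w^*\|^2. \tag{8}$$

The equality follows from Eq. (7). The inequality holds because $\|\cdot\|^2$ is convex and each client is selected with probability $M/N$, independently of its local run. ∎

### B.7 PROOF OF THEOREM B.3.1

Fix a client $k$, and abbreviate $\mathbf y_i=\mathbf w_{t,i}^k$ and $\mathbf h_i=\nabla F_k(\mathbf y_i,\xi_{t,i}^k)$. Convexity, first at $\mathbf y_i$ and then at $\mathbf w_t$, gives

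$$\langle\nabla F_k(\mathbf y_i),\mathbf y_i-\mathbf w^*\rangle\ge F_k(\mathbf y_i)-F_k(\mathbf w^*)\ge F_k(\mathbf w_t)-F_k(\mathbf w^*)-\eta_t\sum_{j<i}\langle\nabla F_k(\mathbf w_t),\mathbf h_j\rangle. \tag{9}$$

Both $\mathbf h_j$ and $\nabla F_k(\mathbf w_t)=\mathbb E_t[\mathbf h_0]$ have second moment at most $G^2$. By Cauchy–Schwarz, each of the $i$ inner products in the sum has expectation at most $G^2$. Expanding the square in $\mathbf y_{i+1}=\mathbf y_i-\eta_t\mathbf h_i$ and using unbiasedness and Eq. (9), we get

$$\mathbb E\|\mathbf y_{i+1}-\mathbf w^*\|^2\le\mathbb E\|\mathbf y_i-\mathbf w^*\|^2-2\eta_t\,\mathbb E[F_k(\mathbf w_t)-F_k(\mathbf w^*)]+(2i+1)\eta_t^2G^2. \tag{10}$$

Sum over $0\le i<\tau$, using $\sum_{i<\tau}(2i+1)=\tau^2$, and average over $k$. By Lemma B.2.1,

$$\Delta_{t+1}\le\Delta_t-2\eta_t\tau\,\mathbb E[F(\mathbf w_t)-F^*]+\eta_t^2\tau^2G^2. \tag{11}$$

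Strong convexity and $\nabla F(\mathbf w^*)=\mathbf 0$ give $F(\mathbf w_t)-F^*\ge\frac\mu2\|\mathbf w_t-\mathbf w^*\|^2$, which proves Eq. (3). Eq. (4) follows because $B\le\tau$ and $C\ge2G^2\cdot\frac{3\tau^2}{6}=\tau^2G^2$. ∎

### B.8 PROOFS OF COROLLARIES

For either choice of $(b,c)$, Eq. (3) implies $\Delta_{t+1}\le(1-\mu\eta_tb)\Delta_t+\eta_t^2c$ for every $\eta_t>0$. Assumption 1 gives $\mathbb E[F(\mathbf w_T)]-F^*\le\frac L2\Delta_T$. It remains to solve the recursion, which we do in the standard way, as in Li et al. (2020) and the FLSS paper.

#### B.8.1 PROOF OF COROLLARY B.4.1

The factor $1-\mu\eta b$ is nonnegative, so iterating the recursion $T$ times gives Eq. (5). ∎

The original range $\eta\le\frac1{L(\tau+1)}$ is included, since $\mu\le L$ and $b\le\tau$.

#### B.8.2 PROOF OF COROLLARY B.4.2

Put $v=\frac{4c}{\mu^2b^2}+(\gamma+1)\Delta_1$. The bound $\Delta_t\le v/(\gamma+t)$ holds at $t=1$. If it holds at $t$, then with $n=\gamma+t\ge2$,

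$$\Delta_{t+1}\le\Big(1-\frac2n\Big)\frac vn+\frac v{n^2}=\frac{(n-1)v}{n^2}\le\frac v{n+1}.$$

It therefore holds at $T$, and multiplying by $L/2$ gives Eq. (6). ∎

The original choice $\gamma=\frac{2L(\tau+1)}{\mu B}-1$ is included, since it exceeds $1$ whenever $B>0$.

## C FURTHER DISCUSSION

**Comparison of the Proofs.** The original proof occupies Eqs. (1), (2) and (8)–(31) of the FLSS paper. The present one consists of Eqs. (7)–(11) above.

| Issue | Original proof | This proof |
|---|---|---|
| Projection | Singular value estimate, producing $\rho_R$ | Orthogonality, with the residual on the favorable side of Eq. (8) |
| Client sampling | Auxiliary model and a variance computed by counting pairs | Jensen's inequality |
| Heterogeneity | Smoothness estimates at the local optima, producing $\Gamma$ and a learning rate limit | All losses are evaluated at $\mathbf w_t$ and $\mathbf w^*$, so they average to $F$ |
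| Local drift | Three weighted Young inequalities and squared drifts, of total order $\tau^3$ | Cauchy–Schwarz and a sum of odd numbers, equal to $\tau^2$ |

The original Eqs. (16) and (18) also apply $\|\nabla F_k(\mathbf w)\|^2\le2L(F_k(\mathbf w)-F_k^*)$ to stochastic gradients. That step can fail, for example when the gradient is noisy at the minimizer of $F_k$. The proof above avoids it, so the theorem is unaffected.

**Sharpness.** For every $\tau$, the coefficient $1$ in front of $\eta_t^2\tau^2G^2$ in Eq. (3) cannot be replaced by a smaller constant. Take $D=1$, $N=2$, $M=1$, $\Pi_t=\mathbf I$ and $F_{1,2}(w)=\frac12(w\mp1)^2$. Use exact gradients and a constant rate $\eta\in(0,1)$, and start at $w_0=w^*=0$.

With $q=(1-\eta)^\tau$, we have $w_{t+1}=qw_t\pm(1-q)$ with independent fair signs. Thus $\mathbb E[w_t]=0$ and $\Delta_t\le\frac{1-q}{1+q}$. Every local gradient in round $t$ has second moment at most $1+\Delta_t$, so all four assumptions hold with $G^2=\frac2{1+q}$. Finally, $\Delta_0=0$ and

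$$\frac{\Delta_1}{\eta^2\tau^2G^2}=\frac{(1-q)^2(1+q)}{2\eta^2\tau^2}\longrightarrow1\qquad\text{as }\eta\to0.$$
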